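# Limits of iterated bounds for nonconvex quadratically constrained quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zamani proposed a hierarchy for quadratically constrained quadratic programs (QCQPs) in which the quadratic inequalities certified by a cubic bound become multipliers in the next round. He asked whether it terminates, and at which level. We study this hierarchy together with much stronger iterated bounds, which keep all certified inequalities up to a fixed degree $d$ and multiply them by one another. We give a QCQP with three variables and three convex quadratic constraints on which the gap of Zamani's hierarchy after $k$ rounds is $\Theta(1/k)$. On the same problem the stronger bounds have gap $k^{-1-o(1)}$ for every fixed $d\ge3$, even when all inequalities of degree at most $d$ valid on the box are available from the start. The term $o(1)$ is necessary, since for $d\geq 6$ the gap is $o(1/k)$. We also construct QCQPs in $n$ variables, with coefficients from a fixed finite set, on which both kinds of bounds first become exact after $2^{(1+o(1))2^{n-5}}$ rounds.

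**Keywords:** Quadratically constrained quadratic programming; polynomial multipliers; semidefinite relaxation; convergence rate

## 1. Introduction

Our subject is the problem

$$
\begin{aligned}
f^*=\min\ & f(x)=x^TQ_0x+2c_0^Tx\\
\text{s.t. }\ & g_i(x)=b_i-x^TQ_ix-2c_i^Tx\ge 0,\quad i=1,\dots,m,\\
& Ax=\bar b,\quad x\in B,
\end{aligned}\tag{QCQP}
$$

where the matrices $Q_i$ are symmetric and $B$ is a box. The feasible set $F$ is assumed to be nonempty.

Zamani [15] derives lower bounds for (QCQP) by using functions as Lagrange multipliers. His cubic bound attaches affine multipliers to the quadratic constraints and quadratic multipliers to the linear ones. He suggests three ways to tighten such bounds: enlarging the cones of multipliers, changing the ground set on which the Lagrangian must be non-negative, and reusing certified inequalities as multipliers. The last leads to a hierarchy, and he asks whether it converges in finitely many steps and, if so, in how many.

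We determine how far these three devices can go on an explicit problem. We allow any fixed degree $d$, reuse all certified polynomials of degree at most $d$, and permit the product of any two of them within that degree. For the three-variable problem (P1) of Section 4, with the large set of initial inequalities described there, we obtain the following gaps.

| Bound | Gap on (P1) |
|---|---|
| $k$ rounds of the cubic bound | $\Theta(1/k)$ |
| $k$ rounds of fixed degree $d\ge3$ | $k^{-1-o(1)}$ |
| $k$ rounds of fixed degree $d\ge6$ | $o(1/k)$ |
| one round of degree $d$ | $O(1/d^2)$ |

Zamani's hierarchy has gap $O(1/k)$ on every QCQP with convex constraints. For this class it therefore already attains the best worst-case exponent of all these fixed-degree bounds. We also show that the first exact level, when there is one, can be doubly exponential in the number of variables.

The closest earlier lower bounds concern a single certificate of growing degree $r$. Stengle [14] gave an example with gap $\Omega(r^{-2})$; see also [1, 7]. Blomenhofer et al. [3] have announced the optimal worst-case rates of the Putinar and Schmüdgen hierarchies. Their Example 2.22, with gap $\Omega(r^{-2})$, has a degenerate point of the same kind as (P1). Laurent and Vargas [10] showed that Parrilo's hierarchy need not terminate. The use of lowest-order terms at a minimizer as an obstruction comes from this line of work. Degree bounds, however, say little about our question. Expanding $k$ rounds gives a certificate of degree up to $d2^k$, so a gap $\Omega(r^{-2})$ yields only $\Omega(4^{-k})$. We replace this exponential estimate by a polynomial one with the correct exponent.

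Iterative schemes have their own history. Kojima and Tunçel [9] introduced successive convex relaxation, and Kojima and Takeda [8] bounded its number of iterations from above. Ghaddar, Vera and Anjos [4] repeatedly generate valid polynomial inequalities of bounded degree. Our rules are those of the dynamic proof systems with multiplication of Grigoriev, Hirsch and Pasechnik [5], without Boolean axioms. The lower bounds in [5, 13] concern Boolean problems of growing dimension. We know of no earlier polynomial lower bound on the gap of a fixed continuous problem when products of certified inequalities of arbitrary fixed degree are allowed.

Section 2 defines the bounds and proves the estimate $O(1/k)$. Section 3 contains the main result, a general lower bound on the gap. Section 4 applies it to explicit QCQPs.

### 1.1. Notation

We write $\mathcal P_d$ for the real polynomials in $x\in\mathbb R^n$ of degree at most $d$, and $\mathcal P_d^+(S)$ for those that are non-negative on $S$. The set of finite non-negative combinations of elements of $\mathcal G$ is $\operatorname{cone}\mathcal G$. We put $\mathcal X=\{x\in B: Ax=\bar b\}$. The unit vectors are $e_i$, and $e=\sum_i e_i$.

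For a univariate polynomial $p(s)=\sum_i p_is^i$, let $\|p\|=\sum_i|p_i|$. If $p(0)=1$, let
$$\rho(p)=\max_{i\ge1}|p_i|^{1/i}.$$

## 2. Iterated bounds

We first recall the hierarchy of [15, Section 3]. It is defined for $B=[0,1]^n$, and other boxes are handled by rescaling the variables. Let $\mathcal Z_0$ be the cone of convex functions in $\mathcal P_2^+(\mathcal X)$. Let $\mathcal C_k$ consist of the polynomials

$$
\sum_{i=1}^m\lambda_ig_i+\sum_j\alpha_j\,(Ax-\bar b)_j+\sum_{i=1}^n\beta_ix_i+\sum_{i=1}^n\gamma_i(1-x_i)+\kappa+\sigma. \tag{1}
$$

Here $\lambda_i\in\mathcal Z_k\cap\mathcal P_1$, $\beta_i,\gamma_i\in\mathcal Z_k$, $\alpha_j\in\mathcal P_2$, $\sigma\in\mathcal P_2^+(\mathbb R^n)$, and $\kappa\in\mathcal P_3$ has non-negative coefficients. Set
$$\mathcal Z_{k+1}=\mathcal C_k\cap\mathcal P_2,\qquad \ell_k=\sup\{\ell: f-\ell\in\mathcal Z_k\}.$$
Thus $\ell_1$ is the cubic bound. The cones $\mathcal Z_k$ lie in $\mathcal P_2^+(F)$, and they increase because $q=qx_1+q(1-x_1)$.

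The next estimate uses the conditioning argument of [2]. Put $\nu_i=\max\{0,-\lambda_{\min}(Q_i)\}$.

**Proposition 2.1.** *Suppose that, for some $\mu\ge0$, the inequality $f+\mu\sum_i\max\{0,-g_i\}\ge f^*$ holds at all points of $\mathcal X$ that satisfy the convex quadratic constraints. Then*
$$f^*-\ell_k\le\Big(\nu_0+\mu\sum_{i=1}^m\nu_i\Big)\frac{n^2}{4k},\qquad k\ge1.$$
*If all constraints are convex, the hypothesis holds with $\mu=0$.*

*Proof.* Let $j\geq1$. The cone $\mathcal Z_j$ contains all products of two of the functions $x_i,1-x_i$. These products span $\mathcal P_2$, and their sum is a positive constant. Hence $1$ is interior to $\mathcal Z_j$ in $\mathcal P_2$. Products of three factors show in the same way that $1$ is interior to $\mathcal C_j$ in $\mathcal P_3$.

Let $\mathcal S_j$ be the set of linear functionals $E$ on $\mathcal P_2$ that are non-negative on $\mathcal Z_j$ and have $E(1)=1$. By separation, $\ell_k=\inf_{E\in\mathcal S_k}E(f)$. For such a functional write
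$$\bar x=E(x),\qquad \Sigma=E\big((x-\bar x)(x-\bar x)^T\big).$$
Then $\bar x\in\mathcal X$, $\Sigma\succeq0$ and $\operatorname{tr}\Sigma\le n/4$.

By the M. Riesz extension theorem, each $E\in\mathcal S_{j+1}$ extends to a functional on $\mathcal P_3$ that is non-negative on $\mathcal C_j$. Choose $i$ uniformly at random. With probability $\bar x_i$ replace $E$ by $q\mapsto E(x_iq)/\bar x_i$, and otherwise by $q\mapsto E((1-x_i)q)/(1-\bar x_i)$. A branch of probability zero has zero numerator, since $1$ is interior to $\mathcal Z_j$. So the new functional lies in $\mathcal S_j$ and has expectation $E$.

The vector $\bar x$ moves by $\Sigma e_i/\bar x_i$ or by $-\Sigma e_i/(1-\bar x_i)$. The expected decrease of $\operatorname{tr}\Sigma$ equals the expected squared length of this move, which is at least
$$\frac4n\sum_i\|\Sigma e_i\|_2^2\ge\frac4{n^2}(\operatorname{tr}\Sigma)^2 .$$
Start in $\mathcal S_k$, and let $t_j$ be the expected trace after $j$ steps. Jensen's inequality gives $t_{j+1}\le t_j-4t_j^2/n^2$, so $t_{k-1}\le n^2/(4k)$.

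The last functional lies in $\mathcal S_1$. Since $g_i\in\mathcal Z_1$, it satisfies $-g_i(\bar x)\le\nu_i\operatorname{tr}\Sigma$. In particular, $\bar x$ satisfies the convex constraints. Also $E(f)\ge f(\bar x)-\nu_0\operatorname{tr}\Sigma$. Apply the hypothesis at $\bar x$ and take expectations. ∎

We now define the stronger bounds. Fix a degree $d$ and a *starting set* $\mathcal G\subseteq\mathcal P_d^+(F)$ containing $1$. Put

$$
\begin{gathered}
\mathcal K_0=\operatorname{cone}\mathcal G,\qquad
\mathcal K_{k+1}=\operatorname{cone}\{pq:\ p,q\in\mathcal K_k,\ pq\in\mathcal P_d\},\\
\hat\ell_k=\sup\{\ell:f-\ell\in\mathcal K_k\}.
\end{gathered}\tag{2}
$$

We call $\hat\ell_k$ the *iterated bound of degree $d$*. It is not required to be tractable. The cones $\mathcal K_k$ increase. A product of several factors with total degree at most $d$ takes at most $d$ rounds, so allowing such products in one round would change only the constants below.

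If there are no equality constraints, $d\ge3$, and $\mathcal G$ contains $\mathcal P_3^+(B)$ and all $g_i$, then induction in (1) gives

$$\mathcal Z_k\subseteq\mathcal K_k,\qquad \ell_k\le\hat\ell_k\le f^*.\tag{3}$$

## 3. Lower bounds on the gap

To bound $\hat\ell_k$ from above, we look for an inequality satisfied by all elements of $\mathcal K_k$. It must be preserved by sums and deteriorate only slightly under products. We build it from geometric means, which are both superadditive and multiplicative.

We start with one variable. Fix an even integer $w\geq2$ and an integer $D\ge w$. Let $\mathcal U_R$ be the cone of univariate polynomials of degree at most $D$ that are non-negative on $[-R,R]$. For $p\in\mathcal U_R$ and $0<r\le R$, define
$$N_p(r)=\exp\Big(\frac12\int_{-1}^1\log p(rt)\,dt\Big),$$
with $N_0=0$. Then $N_{pq}=N_pN_q$, $N_{p+q}\ge N_p+N_q$, and $N_{tp}=tN_p$ for $t\ge0$. Put
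$$a=7^{-D},\qquad b=a/8,\qquad L=b^{-1/2}.$$
Part (i) below is an interval version of Mahler's inequality [11].

**Lemma 3.1.** *Let $p,q\in\mathcal U_R$, $q(0)=1$, $\rho=\rho(q)$ and $0<r\le R$. Then:*

*(i) $a\sum_i|p_i|r^i\le N_p(r)\le\sum_i|p_i|r^i$;*

*(ii) $N_q(r)\ge1-16(\rho r)^2$;*

*(iii) $N_q(r)\ge1+b(\rho r)^2$ if $\rho r\ge L$.*

*Proof.* (i) The upper estimate is clear. For $\zeta\in\mathbb C$, the geometric mean of $|t-\zeta|$ over $[-1,1]$ is at least $\exp(-1)$, its value at $\zeta=0$. It is also at least $|\zeta|-1$. Hence it is at least $(1+|\zeta|)/7$. Now factor $p(rt)=c\prod_j(t-\zeta_j)$ and use $\sum_i|p_i|r^i\le|c|\prod_j(1+|\zeta_j|)$.

(ii) We may assume $\rho r\le1/4$. Write $q(rt)=1+z(t)$. On $[-1,1]$ we have $|z|\le\frac43\rho r\le\frac13$. The linear term has mean zero, so the mean of $z$ is at least $-\frac43(\rho r)^2$. From $\log(1+z)\ge z-z^2$ we get $\log N_q(r)\ge-4(\rho r)^2$.

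(iii) Put $r_1=2/\rho\le r$. Then $\sum_{i\ge2}|q_i|r_1^i\ge1$. This is clear if $|q_i|=\rho^i$ for some $i\ge2$. Otherwise $|q_1|r_1=2$, and it follows from $q(\pm r_1)\ge0$. By (i),
$$N_q(r)\ge a(r/r_1)^2=2b(\rho r)^2\ge1+b(\rho r)^2.\qquad∎$$

Thus multiplication by $q$ may decrease $N_p$ at small scales, but it increases $N_p$ at large scales. The next lemma combines the scales so that the increase outweighs the decrease, up to a small error that does not depend on $q$.

**Lemma 3.2.** *There are constants $0<c_1\le1\le C_1$, depending only on $D$, with the following property. For every $\gamma\in[1,2)$ and every sufficiently large $M$ there is $\Lambda\ge1$ such that, for each $R\ge\Lambda$, some function $G:\mathcal U_R\to\mathbb R_+$ satisfies:*

*(a) $G(p+q)\ge G(p)+G(q)$, and $G(tp)=tG(p)$ for $t\geq0$;*

*(b) $G(p)\ge c_1\big(|p_w|+M\sum_{i\ne w}|p_i|\big)$;*

*(c) $G(p_0+p_ws^w)\le C_1(M^{w^2}p_0+p_w)$ for $p_0,p_w\ge0$;*

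*(d) if $p,q,pq\in\mathcal U_R$, $q(0)=1$ and $\rho(q)\le1$, then*
$$\exp\big((\Lambda/R)^\gamma\big)\,G(pq)\ge G(p)+c_1\rho(q)^\gamma\|p\|.$$

*Proof.* Let $M\ge3$. For $0\le i,j\le D+2$, put
$$\sigma_j=M^{2(j-w)},\qquad\omega_j=M^{w^2-j^2},\qquad m_i=\sum_{j=0}^{D+2}\omega_j\sigma_j^i .$$
Since $\omega_j\sigma_j^i=M^{(i-w)^2-(i-j)^2}$, we have

$$M^{(i-w)^2}\le m_i\le3M^{(i-w)^2},\qquad m_{i+1}\le\frac3M\sqrt{m_im_{i+2}},\tag{4}$$

the last for $i\le D$. In particular, $m_{i+2}/m_i$ is nondecreasing in $i$.

Set $\Lambda=2\sigma_{D+2}$ and $R'=2R/\Lambda\ge2$. For $l=0,1,2$, define
$$W_p^{(l)}(r)=\sum_j\omega_j\sigma_j^lN_p(r\sigma_j),\qquad T_p^{(l)}(r)=\sum_i|p_i|m_{i+l}r^i,$$
the first for $1\le r\le R'$ and the second for all $r\ge1$. Lemma 3.1(i), together with (4) and the Cauchy–Schwarz inequality, gives

$$aT_p^{(l)}\le W_p^{(l)}\le T_p^{(l)},\qquad T_p^{(1)}\le\frac3M\sqrt{T_p^{(0)}T_p^{(2)}}.\tag{5}$$

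Let $\pi$ be the probability measure $Z^{-1}r^{-1-\gamma}dr$ on $[1,R']$. Its normalizing constant satisfies $3/8\le Z\le1$. Define $G(0)=0$ and
$$G(p)=\exp\int\log W_p^{(0)}(r)\,d\pi(r).$$

Property (a) follows from the superadditivity of geometric means. Since $G(p)\ge aT_p^{(0)}(1)$, property (b) holds for any $c_1\le a$. For the polynomial in (c) we have $W_p^{(0)}(r)\le3(M^{w^2}p_0+p_w)r^w$. As $\int\log r\,d\pi\le3$, property (c) holds with $C_1=3\exp(3D)$.

It remains to prove (d). We may assume $p\ne0$ and $\rho=\rho(q)>0$. Parts (ii) and (iii) of Lemma 3.1 imply
$$N_q(r)\ge1+b(\rho r)^2-17\min\{(\rho r)^2,L\rho r\},\qquad 0<r\le R.$$
Put
$$h(r)=T_p^{(2)}(r)/T_p^{(0)}(r),\qquad y(r)=\rho r\sqrt{h(r)}.$$
Apply the last inequality at $r\sigma_j$, multiply by $\omega_jN_p(r\sigma_j)$, and sum over $j$. By (5),

$$\frac{W_{pq}^{(0)}(r)}{W_p^{(0)}(r)}\ge1+ab\,y(r)^2-\frac{17}a\min\Big\{y(r)^2,\frac{3L}My(r)\Big\}.\tag{6}$$

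Let $y_0=102L/(a^2bM)$ and $\eta=\frac3{16}\log(1+ab/2)<\frac14$. Take $M$ so large that
$$\frac{17y_0^2}a\le\frac12,\qquad\frac{34\,y_0^{2-\gamma}}{a(2-\gamma)}\le\eta .$$
The second condition is where $\gamma<2$ is needed. Define
$$\varphi(y)=\begin{cases}-34y^2/a,&0\le y<y_0,\\ \log(1+aby^2/2),&y\ge y_0.\end{cases}$$
By (6), $\log\big(W_{pq}^{(0)}(r)/W_p^{(0)}(r)\big)\ge\varphi(y(r))$. Moreover $y_0<1$, and

$$\int_0^{y_0}\varphi(y)\,y^{-1-\gamma}dy\ge-\eta,\qquad\int_1^2\varphi(y)\,y^{-1-\gamma}dy\ge2\eta.\tag{7}$$

The number $h(r)$ is the mean of the nondecreasing sequence $m_{i+2}/m_i$ with weights proportional to $|p_i|m_ir^i$. Hence $h$ is nondecreasing. Let $r_0$ be the least $r\ge1$ with $y(r)\ge y_0$, and put $\tau=\rho\sqrt{h(r_0)}$. For $r\ge r_0$ we have $y(r)\ge\tau r\ge y_0$. For $1\le r<r_0$ we have $y(r)\le\tau r<y_0$. In both cases $\varphi(y(r))\ge\varphi(\tau r)$. Therefore
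$$\log\frac{G(pq)}{G(p)}\ge I:=\int\varphi(\tau r)\,d\pi(r)=\frac{\tau^\gamma}Z\int_\tau^{\tau R'}\varphi(y)\,y^{-1-\gamma}dy .$$

There are three cases.

- If $\tau\ge1$, then $I\ge\varphi(1)\ge\eta$.
- If $2/R'\le\tau<1$, the last interval of integration contains $[1,2]$, so (7) gives $I\ge\eta\tau^\gamma$.
- If $\tau<2/R'=\Lambda/R$, then (7) gives $I\ge-3\eta\tau^\gamma\ge\eta\tau^\gamma-(\Lambda/R)^\gamma$.

In every case,
$$I+(\Lambda/R)^\gamma\ge\eta\min\{1,\tau^\gamma\}\ge\eta\rho^\gamma\min\{1,h(1)\}.$$
Finally, since all $m_i\ge1$,
$$G(p)\min\{1,h(1)\}\ge a\min\{T_p^{(0)}(1),T_p^{(2)}(1)\}\ge a\|p\|.$$
Using $\exp(t)\ge1+t$, we obtain (d) with $c_1=a\eta$. ∎

We return to $n$ variables. Given positive integers $w_1,\dots,w_n$, let
$$\delta_s(x)=(s^{w_1}x_1,\dots,s^{w_n}x_n).$$
A polynomial $p$ has *weight* $i$ if $p\circ\delta_s=s^ip$ for all $s$. We make three assumptions.

**(H1)** $F$ has nonempty interior, and $\delta_s(F)\subseteq F$ for $-1\le s\le1$.

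**(H2)** $f$ is irreducible, has weight $w$, and is non-negative on $F$. Every polynomial of weight $w$ that is non-negative on $F$ and vanishes at all zeros of $f$ in $F$ is a scalar multiple of $f$.

**(H3)** There is $u\in F$ with $f(u)>0$ such that $u_i=0$ whenever $w_i=1$.

They imply that $w\ge2$ is even and that $f^*=f(0)=0$. Call a starting set $\mathcal G$ *admissible* if it is closed, is invariant under positive scalar multiples and under $p\mapsto p\circ\delta_t$ for $0<t\le1$, and does not contain $f$. It need not be convex.

**Theorem 3.3.** *Assume (H1)–(H3), let $d\ge2$, and let $\mathcal G\subseteq\mathcal P_d^+(F)$ be an admissible starting set. For every $\varepsilon>0$ there is $c>0$ such that*
$$f^*-\hat\ell_k\ge c\,k^{-w/2-\varepsilon}\qquad\text{for all }k\ge1.$$

*Proof.* Put $D=d\max_iw_i$, and choose $\gamma\in[1,2)$ with $w/\gamma\le w/2+\varepsilon$.

*Restriction to curves.* Since $\mathcal P_d$ has finite dimension, we can choose a finite set $V\subseteq F$ containing $u$ with two properties. First, no nonzero element of $\mathcal P_d$ vanishes on $V$. Second, an element of $\mathcal P_d$ that vanishes on $V_0=\{v\in V:f(v)=0\}$ vanishes at all zeros of $f$ in $F$.

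For $p\in\mathcal P_d$ write
$$p^v(s)=p(\delta_sv)=\sum_{i=0}^Dp_i^vs^i.$$
Thus $p_i^v$ is the value at $v$ of the component of $p$ of weight $i$. Define
$$\Pi(p)=p_w^u,\qquad S(p)=\sum_{v\in V_0}|p_w^v|+\sum_{v\in V}\sum_{i\ne w}|p_i^v| .$$
By (H2), if $p\in\mathcal P_d^+(F)$ and $S(p)=0$, then $p$ is a non-negative scalar multiple of $f$.

By (H3), $q_1^u=0$ for every $q$. So if $q(0)=1$ and $\rho(q^u)\le1$, then

$$\Pi(pq)\le\Pi(p)+\rho(q^u)^2\|p^u\|.\tag{8}$$

*Choice of constants.* Take $c_1,C_1$ from Lemma 3.2. Choose $\theta,\rho_0\in(0,1]$ with

$$4C_1\theta\sum_{v\in V}f(v)\le f(u),\qquad\rho_0^{2-\gamma}\le c_1\theta.\tag{9}$$

Call $q\in\mathcal P_d^+(F)$ *flat* if $q(0)>0$ and $\rho(q^v/q(0))<\rho_0$ for all $v\in V$. Flatness is a relatively open condition, it is invariant under positive scalar multiples, and positive constants are flat.

Fix a norm on $\mathcal P_d$. Let $\mathcal E$ consist of the elements of $\mathcal G$ of norm one, together with all products $pq\in\mathcal P_d$ of two non-flat elements of $\mathcal P_d^+(F)$ of norm one. The set $\mathcal E$ is compact. It contains no scalar multiple of $f$, because $\mathcal G$ is admissible and $f$ is irreducible. Hence $S>0$ on $\mathcal E$, and there is $K\ge1$ with $\Pi\le KS$ on $\mathcal E$.

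Now fix $M\ge K/(c_1\theta)$ large enough for Lemma 3.2, and let $\Lambda$ be the corresponding constant. None of these choices depends on $k$.

*The invariant.* Let $R\ge\Lambda$ and take $G$ from Lemma 3.2. Put $\theta_v=K/c_1$ for $v\in V_0$, and $\theta_v=\theta$ for the other $v\in V$. For $p\in\mathcal P_d^+(\delta_RF)$, assumption (H1) gives $p\in\mathcal P_d^+(F)$ and $p^v\in\mathcal U_R$. For such $p$ define
$$\Phi(p)=\sum_{v\in V}\theta_vG(p^v).$$
Property (b) gives $\Phi\ge KS$. Consequently,

$$\Pi(p)\le\Phi(p)\quad\text{if }p\in\mathcal P_d^+(\delta_RF)\cap\mathbb R_+\mathcal E.\tag{10}$$

Let $\widetilde{\mathcal K}_j=\{p\circ\delta_{1/R}:p\in\mathcal K_j\}$. These cones lie in $\mathcal P_d^+(\delta_RF)$ and obey recursion (2), and their starting set is contained in $\mathcal G$. With $\xi=(\Lambda/R)^\gamma$, we claim that

$$\Pi(p)\le\exp(j\xi)\,\Phi(p)\qquad\text{for all }p\in\widetilde{\mathcal K}_j.\tag{11}$$

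Since $\Pi$ is linear and $\Phi$ is superadditive and positively homogeneous, it suffices to check generators. For $j=0$, use (10).

For the induction step, take nonzero $p,q\in\widetilde{\mathcal K}_j$ with $pq\in\mathcal P_d$. If neither factor is flat, (10) applies to $pq$. Otherwise we may assume that $q$ is flat and $q(0)=1$. By (8), (9), the induction hypothesis for $p$, and property (d) on each curve,
$$
\begin{aligned}
\Pi(pq)&\le\Pi(p)+c_1\theta\,\rho(q^u)^\gamma\|p^u\|\\
&\le\exp(j\xi)\big(\Phi(p)+c_1\theta\,\rho(q^u)^\gamma\|p^u\|\big)\\
&\le\exp((j+1)\xi)\,\Phi(pq).
\end{aligned}
$$
This proves (11).

*Conclusion.* Take $R=\Lambda(2k)^{1/\gamma}$, so that $\exp(k\xi)<2$. If $f-\ell\in\mathcal K_k$, then $\ell\le0$ and $f+|\ell|R^w\in\widetilde{\mathcal K}_k$. By (11), property (c) and (9),

$$f(u)\le2\Phi(f+|\ell|R^w)\le2C_1M^{w^2}\Big(\sum_v\theta_v\Big)|\ell|R^w+\frac{f(u)}2.\tag{12}$$

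So $|\ell|R^w$ is bounded below by a positive constant, which gives $|\ell|\ge c\,k^{-w/\gamma}$. ∎

The constant $c$ depends on the problem and on $d$, $\mathcal G$ and $\varepsilon$. The theorem concerns inequalities valid on all of $F$, so it does not cover branching or cuts based on an incumbent objective value.

## 4. Examples

Our main example is

$$
\begin{aligned}
\min\ & f(x)=x_3-x_1^2-x_1x_2-x_2^2\\
\text{s.t. }\ & x_1^2\le x_3,\quad x_2^2\le x_3,\quad(x_1+x_2)^2\le x_3,\\
& x\in B=[-1,1]^3.
\end{aligned}\tag{P1}
$$

Its constraints are convex and satisfy Slater's condition. Write $y_1=x_1$, $y_2=x_2$, $y_3=-x_1-x_2$ and $g_i=x_3-y_i^2$. Then

$$f=g_i+y_jy_l\qquad\text{whenever }\{i,j,l\}=\{1,2,3\}.\tag{13}$$

Among three real numbers, some two have a non-negative product. Hence $f^*=f(0)=0$.

Let $F_i=\{x\in B:g_j(x)\ge0\text{ for }j\ne i\}$. We use the starting set
$$\mathcal G_d=\bigcup_{i=1}^3\mathcal P_d^+(F_i)\ \cup\ \{p\in\mathcal P_d^+(F):p\text{ is convex on }B\}.$$
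It contains every inequality of degree at most $d$ implied by the box and any two constraints. It also contains every affine function that is non-negative on $F$. In particular, it includes the enlarged cones of affine multipliers and the cone $\mathcal P_2^+(B)$ considered in [15, Section 2].

**Theorem 4.1.** *Consider (P1), and let $k\geq1$.*

*(i) For every $d\ge3$ and $\varepsilon>0$ there is $c=c(d,\varepsilon)>0$ such that the iterated bound with starting set $\mathcal G_d$ satisfies*
$$\frac c{k^{1+\varepsilon}}\le f^*-\hat\ell_k\le\frac{27}{2k}.$$

*(ii) There is an absolute constant $c>0$ such that Zamani's hierarchy satisfies*
$$\frac ck\le f^*-\ell_k\le\frac{27}{2k}.$$

*Proof.* After rescaling to $[0,1]^3$ we have $\nu_0=6$. Both upper estimates follow from Proposition 2.1 and (3).

(i) Take the weights $(1,1,2)$, so that $w=2$. Assumption (H1) is clear, and (H3) holds with $u=e_3$. The polynomial $f$ is irreducible, being monic and linear in $x_3$. The polynomials of weight two are spanned by $x_3,x_1^2,x_1x_2,x_2^2$. The feasible zeros $(1,0,1)$, $(0,1,1)$ and $(1,-1,1)$ of $f$ impose three independent conditions on this space. So (H2) holds.

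The set $\mathcal G_d$ is a finite union of closed cones, each invariant under composition with $\delta_t$ for $0<t\le1$. The function $f$ is not convex on $B$. It equals $-1/2$ at the point of $F_i$ with $y_i=-1$, $y_j=y_l=1/2$ and $x_3=1/4$. Thus $\mathcal G_d$ is admissible, and Theorem 3.3 applies.

(ii) The set
$$\mathcal G'=\mathcal P_3^+(B)\cup\{\lambda g_i:\lambda\in\mathcal P_1^+(F),\ i=1,2,3\}$$
is admissible and contains $\mathcal Z_0$. By (1), each element of $\mathcal Z_{j+1}$ is a sum of elements of $\mathcal G'$ and of products $p\cdot(1\pm x_i)$ with $p\in\mathcal Z_j$.

Choose the constants as in the proof of Theorem 3.3, for $\mathcal G'$, $d=3$ and $\gamma=1$. In the definition of $\Phi$, replace $G(p)$ by $W_p^{(0)}(1)$. This function also satisfies (a)–(c), so (10) remains true.

After composition with $\delta_{1/R}$, a factor $1\pm x_i$ becomes a polynomial $q$ with $\rho(q^v)\le1/R$ for all $v\in V$. Lemma 3.1(ii), inequality (8) and property (b) give
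$$\Phi(pq)\ge\Big(1-\frac{4\Lambda^2}{R^2}\Big)\Phi(p),\qquad\Pi(pq)\le\Pi(p)+\frac{\Phi(p)}{c_1\theta R^2}.$$
For $R>2\Lambda$, induction yields
$$\Pi\le\left(\frac{1+1/(c_1\theta R^2)}{1-4\Lambda^2/R^2}\right)^k\Phi\qquad\text{on }\{p\circ\delta_{1/R}:p\in\mathcal Z_k\}.$$
With $R^2=Ck$ and $C$ a large constant, the factor is at most $2$. Now (12) gives $|\ell|\ge c/k$ whenever $f-\ell\in\mathcal Z_k$. ∎

Part (ii) suggests that $\varepsilon$ might be removable from part (i). This is false already in degree six. Put $z=(x_1^2+x_1x_2+x_2^2)/3$, so that $0\le z\le1$ on $B$. From (13) and $y_1+y_2+y_3=0$ we obtain

$$f+z=\frac13\sum_ig_i,\qquad zf=\frac16\sum_iy_i^2g_i.\tag{14}$$

**Proposition 4.2.** *For (P1) with starting set $\mathcal G_d$ and $d\ge6$, we have $k(f^*-\hat\ell_k)\to0$.*

*Proof.* By (14), $f+z\in\mathcal K_0$, and $\psi(z)zf\in\mathcal K_1$ for every affine $\psi$ that is non-negative on $[0,1]$. For $j\ge0$ put
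$$\alpha_j=\frac1{j+1},\qquad\beta_j=\sum_{i=1}^j\alpha_i,\qquad\theta_j=\alpha_j-\alpha_{j+1},\qquad\eta_j=2\sqrt{\theta_j\beta_{j+1}}.$$
The polynomials $a_j=\alpha_j+\beta_jz$ and $s_j=\sqrt{\theta_j}-\sqrt{\beta_{j+1}}\,z$ satisfy

$$a_j=(1-z)a_{j+1}+s_j^2+\eta_jz.\tag{15}$$

Note that $a_0=1$ and $\eta_0=1$.

Fix $\mu>0$. For an integer $J\geq1$, define $\Delta_J=-\mu J\alpha_J$, and $\Delta_j=\Delta_{j+1}+\eta_j-\mu j\theta_j$ for $j<J$. Summation by parts and $\theta_j\ge\alpha_{j+1}^2$ give
$$\Delta_0=\sum_{j<J}\eta_j-\mu\beta_J\ge\sum_{j=1}^J\alpha_j\big(2\sqrt{\beta_j}-\mu\big).$$
The right side tends to infinity with $J$. Fix $J$ with $\Delta_0\ge\mu$.

Suppose that $P\ge\mu J$, $k\ge J$, and

$$1+(P-\mu j)f\in\mathcal K_{k-j},\qquad j=0,\dots,J.\tag{16}$$

We show by downward induction that there are numbers $K_j$, independent of $P$ and $k$, with
$$p_j:=a_j(1+Pf)+(\Delta_j+K_jz)f\in\mathcal K_{k+1-j}.$$
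For $j=J$, multiply the last polynomial in (16) by $a_J$ and take $K_J=-\mu J\beta_J$. For $j<J$, the polynomial
$$(1-z)p_{j+1}+s_j^2\big(1+(P-\mu j)f\big)+\eta_j(f+z)$$
belongs to $\mathcal K_{k+1-j}$, since each product has degree at most six. By (15) it equals
$$a_j(1+Pf)+\big(\Delta_j+z\psi_j(z)\big)f-\eta_jPzf,$$
where the affine function $\psi_j$ is defined by
$$\Delta_j+z\psi_j(z)=(1-z)(\Delta_{j+1}+K_{j+1}z)-\mu js_j^2+\eta_j .$$
Let $K_j=\max_{[0,1]}\psi_j$. Adding $(K_j-\psi_j(z))zf$ gives $p_j-\eta_jPzf\in\mathcal K_{k+1-j}$. Adding $\eta_jPzf$ completes the induction.

For $j=0$, the intermediate statement reads
$$1+(P+\Delta_0)f+(K_0-P)zf\in\mathcal K_{k+1}.$$
If $P\ge K_0$, we add $(P-K_0)zf$ and take a convex combination with $1$ to get $1+(P+\mu)f\in\mathcal K_{k+1}$. Thus (16) for $(k,P)$ implies (16) for $(k+1,P+\mu)$.

Fix $P\ge\max\{\mu J,K_0\}$. By Theorem 4.1, (16) holds for some $k$. Then $1+(P+\mu i)f\in\mathcal K_{k+i}$ for all $i\geq0$. Hence $\limsup_k k|\hat\ell_k|\le1/\mu$, and $\mu$ was arbitrary. ∎

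Raising the degree is far more effective on (P1) than adding rounds, as a Chebyshev construction in the spirit of [14] shows. For odd $N\geq3$, let $\phi$ be the polynomial of degree $(N-1)/2$ with $\phi(\sin^2t)=\sin(Nt)/(N\sin t)$. Then $\phi(0)=1$, and on $[0,1]$ we have $\phi^2\le1$ and $z\phi(z)^2\le N^{-2}$. By (14), the identity
$$f+N^{-2}=\frac{1-\phi(z)^2}z\,zf+\phi(z)^2(f+z)+\big(N^{-2}-z\phi(z)^2\big)$$
shows that one round of degree $2N$ has gap at most $N^{-2}$.

We turn to Zamani's question about the level at which finite convergence occurs. We attach to (P1) the usual repeated-squaring chain, as used for instance in [6]. With $f$ and $g_i$ as in (P1), consider

$$
\begin{aligned}
\min\ & tv\\
\text{s.t. }\ & g_i(x)\ge0,\quad i=1,2,3,\\
& 4u_1\ge1,\qquad u_{i+1}\ge u_i^2,\quad i=1,\dots,N-1,\\
& 4v\ge f(x)+u_N,\\
& (x,v)\in[-1,1]^4,\quad(u,t)\in[0,1]^{N+1}.
\end{aligned}\tag{P2}
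$$

This problem has $n=N+5$ variables. Put $\bar u_i=2^{-2^i}$. Every feasible point has $4v\ge\bar u_N$, so the optimal value is $0$.

**Theorem 4.3.** *On (P2), Zamani's hierarchy converges in finitely many steps, and its first exact level is $2^{(1+o(1))2^N}$ as $N\to\infty$. For every fixed $d\ge3$, the same holds for the iterated bound whose starting set consists of the constraints and all polynomials of degree at most $d$ that are non-negative on the box.*

*Proof.* By (3), it suffices to bound the level from above for $\ell_k$ and from below for $\hat\ell_k$.

The identity
$$u_{i+1}-\bar u_{i+1}=(u_{i+1}-u_i^2)+(u_i-\bar u_i)^2+2\bar u_i(u_i-\bar u_i)$$
shows that $u_N-\bar u_N\in\mathcal Z_1$. Certificates for (P1) remain valid for (P2). So for $k=14\cdot2^{2^N}$, Theorem 4.1(ii) gives $f+\bar u_N\in\mathcal Z_k$. Adding these two polynomials to $4v-f-u_N$ yields $v\in\mathcal Z_k$. Hence $tv\in\mathcal Z_{k+1}$.

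Conversely, let $k\geq1$ and $\hat\ell_k=0$. Then $tv+\bar u_N/4\in\mathcal K_k$. Substitute
$$t=1,\qquad u=\bar u,\qquad v=(f(x)+\bar u_N)/4 .$$
Since $-4\le f\le1$ on $[-1,1]^3$, this maps $[-1,1]^3$ into the box of (P2). It turns each of the remaining constraints into some $g_i$ or into zero. It preserves sums and products and at most doubles degrees. Thus $f+2\bar u_N$ is certified for (P1) in $k$ rounds of degree $2d$ from $\mathcal G_{2d}$. Theorem 4.1(i) gives
$$k^{1+\varepsilon}\ge\tfrac12\,c(2d,\varepsilon)\,2^{2^N}$$
for every $\varepsilon>0$. ∎

Theorem 3.3 also determines the exponent for a problem without quadratic constraints.

**Example 4.4.** Minimize the Horn form
$$f(x)=(e^Tx)^2-4\sum_{i=1}^5x_ix_{i+1}$$
over $F=[0,1]^5$, with indices modulo five. Fix $d\ge3$. Let $\mathcal G$ consist of the elements of $\mathcal P_d$ that are non-negative on $\mathbb R^5$, or have non-negative coefficients, or are convex and non-negative on $F$. Then, for every $\varepsilon>0$ and all $k\geq1$,
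$$c(d,\varepsilon)\,k^{-2-\varepsilon}\le f^*-\hat\ell_k\le25k^{-2}.$$

Parrilo's identity [12]
$$(e^Tx)f=\sum_ix_i(e^Tx-2x_{i-1}-2x_{i+1})^2+4\sum_ix_ix_{i+1}x_{i+3}$$
shows that $f^*=0$ and that $zf\in\mathcal K_1$, where now $z=e^Tx/5$. The polynomial $f+25z^2$ has non-negative coefficients. Put $t=5/k$ and apply
$$f+t^2+(r-t)^2z^2=(1-z)(f+t^2+r^2z^2)+zf+z(t-rz)^2+t^2z^2$$
for $r=kt,(k-1)t,\dots,t$. This gives $f+t^2\in\mathcal K_k$, which is the upper estimate.

For the lower estimate, take all weights equal to two, so that $w=4$. Assumptions (H1) and (H3) hold with $u=e_1$. The matrix of $f$ has eigenvalues $1$ and $-4\cos(2\pi j/5)$, $j=1,\dots,4$. It is therefore nonsingular and indefinite, so $f$ is irreducible and not convex. As $f$ also has negative coefficients, $\mathcal G$ is admissible.

To finish checking (H2), let a copositive form vanish at the zeros $se_{i-1}+(s+s')e_i+s'e_{i+1}$ of $f$, where $s,s'>0$. These points are interior minimizers on the corresponding face of the orthant. So the principal submatrix on $\{i-1,i,i+1\}$ annihilates them, and is a multiple of $(1,-1,1)^T(1,-1,1)$. The five triples overlap and cover all pairs of indices, so the form is a multiple of $f$. Theorem 3.3 now applies.
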